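# A Sharp Sparsity Threshold for Spectral Rigid Motion Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid motion synchronization asks for $n$ poses in $\mathrm{SE}(d)$, given noisy comparisons between some pairs of them. We determine how many comparisons the standard spectral relaxation needs in order to recover the poses from the translation parts alone. Suppose that the positions are i.i.d. with bounded density on a ball of radius $M_t$, and that each pose observes $\lfloor c\rfloor$ or $\lceil c\rceil$ random poses, $c$ on average. Let the translation noise level $\sigma$ be at most a small constant times $M_t$. For every $c>d+1$ and $\varepsilon>0$, a trimmed anchored spectral estimator then recovers, with high probability, all but $\varepsilon n$ poses with translation error $O(\sigma)$ and rotation error $O(\sigma/M_t)$. The constants depend neither on $n$ nor on the rotation noise. For $c<d+1$ the relaxation is degenerate. In the plane, a complex version works for all $c>2$, and no estimator has such a guarantee for $c<2$. The two-stage approach has no such guarantee for any $c$. For the same random positions, our error bound also holds on every bounded-degree $(d+2)$-connected expander whose edges are observed in both directions.

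**Keywords:** Special Euclidean group synchronization, Spectral method, Sparse random graphs, Affine rigidity

## 1. Introduction

In rigid motion synchronization (SE-Sync), one estimates poses $G_1^*,\dots,G_n^*\in\mathrm{SE}(d)$ from noisy versions of the comparisons $G_i^{*-1}G_j^*$. The problem underlies mapping, point-set registration and sensor localization. It has been approached by semidefinite relaxation [1], by non-convex methods [2, 3] and by spectral estimators [4, 5, 6, 7].

Spectral estimators come in two kinds. A two-stage method computes the rotations from the rotation comparisons and only afterwards looks at the translations. A joint method lets the translation comparisons inform the rotations as well. Zhao, Liu and Yue [7] introduced a joint method, the anchored spectral estimator (ASE), and found experimentally that it beats the two-stage approach. When all $n^2$ comparisons are available, they bound its error, for fixed $d$, by a multiple of
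$$M_t(M_t^2+1)^2(\sigma_1+M_t\sigma_2+\sigma_2^2)\sqrt{\log n/n}.$$
Here $\sigma_1$ and $\sigma_2$ are the rotation and translation noise levels, and $M_t$ is the radius of the scene.

This bound does not explain the advantage of joint estimation, since it deteriorates as $\sigma_1$ or $M_t$ grows. Geometry suggests that a large scene should help. A target at distance $M_t$, located to within $\sigma_2$, gives a bearing accurate to $\sigma_2/M_t$. The difficulty is that the targets are themselves unknown. We ask whether the accuracy $\sigma_2/M_t$ can nevertheless be reached, and with how few comparisons.

Without noise, this is a question about affine rigidity [8]. With noise, the error bounds in [3, 5, 9] depend on the spectral gap of a noiseless data matrix. On a sparse graph with random positions, the translation part of that matrix has no gap that is uniform in $n$, because a constant fraction of the poses have nearly degenerate neighborhoods. We show that a gap appears once a small fraction of the poses is eliminated, and that this remains true all the way down to the noiseless threshold.

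### 1.1. Contributions

All results assume i.i.d. positions with a bounded density on a ball.

- First, we develop a trimmed version of ASE. With $c>d+1$ random comparisons per pose, shared evenly among the poses, it reaches rotation error $O(\sigma_2/M_t)$ on all but $\varepsilon n$ poses. The ratio $\sigma_2/M_t$ only has to be below a constant, and the rotation noise is arbitrary. The threshold $d+1$ is sharp for this relaxation.
- Second, we prove a general principle behind this result. In any sparse graph, a linear-size set of poses that the noiseless relaxation determines becomes stably recoverable after an arbitrarily small linear number of random comparisons is added. On bounded-degree $(d+2)$-connected expanders with mutual comparisons, nothing needs to be added. The same error bounds hold for least squares and its semidefinite relaxation.
- Third, we prove lower bounds in the same random model. The two-stage approach cannot match our guarantee for any $c$, and no estimator can match it for $c<d$. For $d=2$, a complex version of our method attains this last threshold.

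### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The nearest-point map onto $\mathrm{SO}(d)$ is $\Pi_{\mathrm{SO}(d)}$. An affine function $g(y)=a^\top y+b$ is identified with $(a,b)\in\mathbb R^{d+1}$. The dimension $d\ge2$ is fixed, and "w.h.p." means with probability tending to one as $n\to\infty$. Constants never depend on $n$, on the rotations or on the noise.

## 2. A Spectral Method for Sparse SE-Sync

### 2.1. The Model and Its Linear Relaxation

As in [7], a pose is a matrix $G_i=\begin{pmatrix}R_i^\top&t_i\\0&1\end{pmatrix}$ with $R_i\in\mathrm{SO}(d)$. We choose the unit of length so that $M_t=1$. The translations $t_i^*$ are i.i.d. with a fixed density, bounded by $\kappa$ and supported in the unit ball. The rotations $R_i^*$ are arbitrary.

The comparisons form a directed multigraph $E$ on $[n]$, independent of the translations. For each $e=(i,j)\in E$ we observe
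$$S_e=R_i^*R_j^{*\top}+W_e,\qquad s_e=R_i^*(t_j^*-t_i^*)+w_e,$$
and we call $j$ a *target* of $i$. Our estimator needs no assumption on the $W_e$. On the $w_e$ it needs only a known bound
$$\sum_{e\in E}\|w_e\|^2\le\sigma^2n.\tag{2.1}$$

We call $E$ *sparse* if $\sum_i\deg(i)^2\le C_0n$ for a constant $C_0$. In the *Gaussian model* of [7], the entries of $W_e$ and $w_e$ are independent centered Gaussians with variances $\sigma_1^2$ and $\sigma_2^2$. On a sparse graph, (2.1) then holds w.h.p. with $\sigma=O(\sigma_2)$.

We consider two random graphs. In both, pose $i$ picks $k_i$ independent uniform targets in $[n]$, where the $k_i$ are i.i.d. with mean $c$.

- In the *balanced model*, $k_i\in\{\lfloor c\rfloor,\lceil c\rceil\}$.
- In the *Poisson model*, $k_i$ is Poisson. This is the directed Erdős–Rényi multigraph.

Both are sparse w.h.p.

The spectral relaxation drops the orthogonality of the $R_i$ and treats one coordinate at a time. For $\phi\in(\mathbb R^d)^n$ and $x\in\mathbb R^n$, put
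$$F(\phi,x)=\sum_{e=(i,j)\in E}(x_j-x_i-s_e^\top\phi_i)^2+\sigma^2\sum_i\|\phi_i\|^2.\tag{2.2}$$
The ground truth corresponds to $\phi_i=R_i^*a$ and $x_i=a^\top t_i^*+b$, where $a\in\mathbb R^d$ and $b\in\mathbb R$. For $T\subseteq[n]$, define the Schur complement $\Omega_T\in\mathbb R^{d|T|\times d|T|}$ by
$$v^\top\Omega_Tv=\min\{F(\phi,x):\ \phi_i=v_i\text{ for all }i\in T\}.\tag{2.3}$$
On the complete graph, $\Omega_{[n]}-\sigma^2I$ is the translation part of the data matrix of [7].

To describe the noiseless relaxation, associate with $(\phi,x)$ the affine functions
$$f_i(y)=x_i+\phi_i^\top R_i^*(y-t_i^*).$$
Up to sign, the noiseless residual of the comparison $(i,j)$ is
$$L_{ij}(f)=f_i(t_j^*)-f_j(t_j^*).$$
Let $A$ be the matrix of the map $f\mapsto(L_e(f))_{e\in E}$. It does not involve the rotations.

For $V\subseteq[n]$, let $\operatorname{flex}(V)$ be the dimension of the space $\{(f_i)_{i\in V}:Af=0\}$. It is a difference of ranks of polynomial matrices, so almost surely it depends only on the graph and on $V$. We call $V$ *almost rigid* if $\operatorname{flex}(V)=o(n)$.

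### 2.2. Trimmed Anchored Spectral Estimator

Suppose that a pose and all its targets lie near one hyperplane. Then a vector $\phi$ supported on that single pose has a small Rayleigh quotient. Such localized vectors compete with the ground truth at the bottom of the spectrum. Algorithm 1 removes them by eliminating variables. It never discards a comparison.

> **Algorithm 1: Trimmed ASE**
>
> **Input:** the vectors $s_e$, the bound $\sigma$, a set $V\subseteq[n]$ and a threshold $\gamma>0$.
>
> 1. Set $T=V$. While $|T|\ge2$ and the $(d+1)$-th smallest eigenvalue of $\Omega_T$ is below $\gamma$, do the following. Let $\Psi$ hold orthonormal eigenvectors for the $d+1$ smallest eigenvalues. Delete one index from $T$, choosing $i$ with probability $\|\Psi_i\|_{\mathrm F}^2/(d+1)$.
> 2. Let $\Phi$ hold eigenvectors for the $d$ smallest eigenvalues of $\Omega_T$, with $\Phi^\top\Phi=|T|I_d$. Extend each column to a minimizer in (2.3), and collect the $d$ resulting values of $x_i$ in $X_i\in\mathbb R^d$.
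> 3. Choose an anchor $i_0\in T$ for which $\det\Phi_{i_0}$ has the majority sign. Let $O$ be the orthogonal polar factor of $\Phi_{i_0}$.
>
> **Output:** $\hat R_i=\Pi_{\mathrm{SO}(d)}(\Phi_iO^\top)$ and $\hat t_i=O(X_i-X_{i_0})$ for $i\in T$.

The algorithm solves at most $n$ eigenvalue problems.

For $d=2$ there is also a *complex version*. Identify $\mathbb R^2$ with $\mathbb C$ and $R_i^\top$ with a unit complex number. Take $\phi_i,x_i\in\mathbb C$ and use the residuals $|x_j-x_i-s_e\phi_i|^2$ in (2.2). Run steps 1 and 2 over $\mathbb C$ with $d$ replaced by $1$, and output $\hat R_i^\top=\Phi_i/|\Phi_i|$ and $\hat t_i=X_i$.

### 2.3. Related Estimators and Results

Eliminating the translations goes back at least to [1, 9], and step 3 adapts the anchoring of [7]. P. Zhang [10] suppresses localized eigenvectors by learning a regularizer. Our random deletion rule is modeled on the filters of robust statistics [11].

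Gortler, Gotsman, Liu and Thurston [8] proved that, with mutual comparisons and generic positions, $(d+1)$-connectivity makes the noiseless relaxation exact. Their result gives no control of noise. Lew, Nevo, Peled and Raz [12] construct bounded-degree graphs with a uniform gap for distance constraints, but they are free to choose the positions. To our knowledge, noise amplification independent of $n$ was not known down to the noiseless threshold for the problem studied here.

## 3. Estimation Error Bounds

We say that Algorithm 1 is **stable on $V$** if for every $\varepsilon>0$ there are constants $\gamma,K>0$ such that the following holds w.h.p. over the graph and the translations.

> For all rotations, every $\sigma\le1/K$ and every noise satisfying (2.1), with probability at least $1-e^{-n/K}$ over the choices in step 1, there is a single $Q\in\mathrm{SE}(d)$ such that
> $$\|\hat G_i-QG_i^*\|_{\mathrm F}\le K\sigma$$
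> for all but $\varepsilon n$ indices $i\in V$. Deleted indices count as exceptions.

In the original units, this means translation error $K\sigma$ and rotation error $K\sigma/M_t$.

**Theorem 3.1.** *Consider the balanced model.*

*(a) If $c>d+1$, then Algorithm 1 is stable on $[n]$.*

*(b) If $c<d+1$, then there is $\beta>0$ such that w.h.p., for every noise and every $T$ with $|T|\ge(1-\beta)n$, the smallest eigenvalue of $\Omega_T$ equals $\sigma^2$ and has multiplicity at least $\beta n$. In particular, Algorithm 1 is not stable on $[n]$.*

*(c) If $d=2$ and $c>2$, then the complex version is stable on $[n]$.*

Part (a) is a case of the next theorem. In a *$\beta$-sprinkling*, each pose independently observes, with probability $\beta$, one uniform target.

**Theorem 3.2.** *Fix $\alpha,\beta,h,\Delta>0$. Let $E$ be sparse and $|V|\ge\alpha n$, with all graph data independent of the translations. Algorithm 1 is stable on $V$ in each of the following cases.*

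*(i) $E$ contains disjoint parts $E_0$ and $E_1$, where $V$ is almost rigid in $E_0$, and $E_1$ is a $\beta$-sprinkling independent of $(E_0,V)$.*

*(ii) $V=[n]$, and $E$ consists of both orientations of the edges of a $(d+2)$-connected graph of maximum degree at most $\Delta$. In this graph, every set of $m\le n/2$ vertices has at least $hm$ outside neighbors.*

For random graphs it suffices that the hypotheses hold w.h.p. In the Poisson model some poses are isolated, so only a fraction can be recovered. There too, the noisy and noiseless thresholds coincide.

**Theorem 3.3.** *There is a constant $c_d\in[1/2,d+1]$ with the following properties in the Poisson model.*

*(a) If $c>c_d$, then Algorithm 1 is stable on a set $V$ that is determined by the graph and has linear size w.h.p.*

*(b) If $c<c_d$, then for every $\alpha>0$ there is $\beta>0$ such that w.h.p. every set $T$ with $|T|\ge\alpha n$ has $\operatorname{flex}(T)\ge\beta n$.*

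Methods that keep the orthogonality constraints need no trimming.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, for every $\varepsilon>0$ there is $K$ such that the following holds w.h.p. Let $\sigma\le1/K$ satisfy (2.1), and let $r\ge d$. Suppose that $Y_i\in\mathbb R^{d\times r}$ and $x_i\in\mathbb R^r$ satisfy*
$$Y_iY_i^\top=I_d,\qquad\sum_{e=(i,j)}\|x_j-x_i-Y_i^\top s_e\|^2\le\sigma^2n.$$
*Then $Y_iY_j^\top$ and $Y_i(x_j-x_i)$ are within $K\sigma$ of $R_i^*R_j^{*\top}$ and $R_i^*(t_j^*-t_i^*)$, for all $i,j\in V$ outside a set of $\varepsilon n$ indices.*

In the Gaussian model, maximum likelihood minimizes this sum plus $(\sigma_2/\sigma_1)^2\sum_e\|Y_i-S_eY_j\|_{\mathrm F}^2$ over $Y_i\in\mathrm{SO}(d)$. The semidefinite relaxation [1] minimizes the same cost with $r=nd$. The ground truth has cost $O(\sigma_2^2n)$ w.h.p., so the corollary covers both with $\sigma=O(\sigma_2)$.

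### 3.1. Proof Outline

The proof of Theorem 3.2 rests on three lemmas. The first says that $A$ has few small nonzero singular values. It adapts Lück's determinant argument [13] to random positions.

**Lemma 3.5.** *For every $\delta>0$ there is $\eta>0$ such that, for each sparse graph, with probability at least $1-e^{-n}$ the matrix $A$ has at most $\delta n$ singular values in $(0,\eta]$.*

The nearly exact solutions on $V$ therefore lie close to a space of dimension $O(\delta n)$. Such a space is small enough to be tested uniformly by independent random constraints. In case (i) these are the sprinkled comparisons. In case (ii) they come from the random positions of a well-separated set of vertices, in the spirit of Tanigawa's use of vertex-redundant rigidity [14].

For $D\subseteq E$, put $F_D^*(f)=\sum_{e\in E\setminus D}L_e(f)^2$.

**Lemma 3.6.** *Under the hypotheses of Theorem 3.2, for every $\varepsilon>0$ there are $\delta,K>0$ such that w.h.p. the following holds.*

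*(W) If $|D|\le\delta n$ and $F_D^*(f)\le n$, then some affine function $g$ satisfies $\|f_i-g\|\le K$ for all but $\varepsilon n$ indices $i\in V$.*

The exceptional set in (W) depends on $f$. The last lemma replaces it by one set that works for every $f$. It is a finite form of the Nikishin–Maurey factorization principle [15].

**Lemma 3.7.** *If (W) holds and $|D|\le\delta n$, then there is $U\subseteq V$ with $|V\setminus U|\le24\varepsilon n$ such that*
$$\min_g\sum_{i\in U}\|f_i-g\|^2\le512(d+1)K^2F_D^*(f)\qquad\text{for all }f.$$

The algorithm does not know $U$. However, each of its deletions falls outside $U$ with probability at least $1/(2d+2)$, so it stops early. At that point $\Omega_T$ has a gap, and the error bound follows.

## 4. Comparison with the Two-Stage Approach and Other Estimators

**Proposition 4.1.** *Consider the balanced model with $c>0$, Gaussian noise with $\sigma_1>0$, and independent Haar rotations. There is $b>0$, depending only on $d$, $c$ and the density, such that for large $n$ every estimator $\hat Z$ satisfies*
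$$\mathbb P\big(\|\hat Z-R_1^*R_2^{*\top}\|_{\mathrm F}\ge b\varrho\big)\ge b$$
*in each of the following cases.*

*(a) $\hat Z$ uses only the graph and the rotation comparisons, and $\varrho=\min(1,\sigma_1)$.*

*(b) $\hat Z$ is arbitrary, and $\varrho=\min(1,\sigma_1,\sigma_2)$.*

*(c) $\hat Z$ is arbitrary, $c<d$, $\sigma_2\ge0$ is arbitrary, and $\varrho=\min(1,\sigma_1)$.*

*Moreover, if $\sigma_1$ exceeds a constant depending on $c$ and $d$, then $R_1^*R_2^{*\top}$ is asymptotically independent of the data used in (a).*

By symmetry the bounds hold for every pair, so in expectation they affect a constant fraction of the poses.

Part (a) shows that, for $c>d+1$ and fixed $\sigma_1$, joint estimation beats the two-stage approach by an unbounded factor as $\sigma_2/M_t\to0$. For large $\sigma_1$ the two-stage rotations are no better than a guess. Part (b) shows that our error rate has optimal order when $\sigma_2/M_t\le\sigma_1$. Part (c) shows that the threshold in Theorem 3.1(c) is optimal among all estimators. In every dimension, the threshold $d+1$ is within one comparison per pose of the optimum.

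## 5. Conclusions

For random positions, slightly more than $d+1$ random comparisons per pose let a spectral method recover almost all poses from the translation comparisons alone. The noise amplification is independent of $n$.

Several questions remain open. For $d\ge3$ we do not determine what other estimators can do when $d\le c\le d+1$. We do not treat the critical values of $c$ or compute $c_d$. The proofs give no useful numerical values for $K$ and $\gamma$.

## Appendix

We write $t_i$ for $t_i^*$. For every nonzero affine function $g=(a,b)$ and every $s>0$,
$$\mathbb P\big(|g(t_1)|\le s\|g\|\big)\le Cs.\tag{A.1}$$
Indeed, if $\|a\|\le\|g\|/4$, then $|g|>\|g\|/2$ on the unit ball. Otherwise the event confines $t_1$ to a slab of width at most $8s$.

### A.1. Proof of Lemma 3.5

Assume first that all degrees are at most $\Delta$. Let $p$ be a largest minor of $A$ that is not the zero polynomial in the coordinates of the $t_i$. Almost surely its size is the rank of $A$. It has integer coefficients and degree at most $\Delta$ in each of its $dn$ variables. We claim that
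$$\int_{[-1,1]^{dn}}|p|^{-1/(2\Delta)}\le4^{dn}.$$

Fix all variables except one, $y$, and factor $p=q\prod_{k\le m}(y-z_k)$ with $m\le\Delta$ and $z_k\in\mathbb C$. Since $\int_{-1}^1|y-z|^{-1/2}dy\le4$, Hölder's inequality bounds the integral in $y$ by $4|q|^{-1/(2\Delta)}$. The leading coefficient $q$ is a nonzero integer polynomial in the remaining variables, with the same degree bounds. Repeating the step ends at a nonzero integer, which proves the claim.

Hence $\mathbb E|p|^{-1/(2\Delta)}\le(4^d\kappa)^n$. By Markov's inequality, $|p|\ge e^{-Cn}$ with probability at least $1-e^{-n}$, where $C=C(d,\kappa,\Delta)$. The product of the nonzero singular values of $A$ is at least $|p|$. There are at most $(d+1)n$ of them, and each is bounded by a constant. So at most $C'n/\log(1/\eta)$ of them lie in $(0,\eta]$.

For a general sparse graph, delete the comparisons at vertices of degree above $\Delta=\lceil2C_0/\delta\rceil$. This removes at most $\delta n/2$ rows. It can only lower the singular values, and it raises the nullity by at most $\delta n/2$. Now choose $\eta<1$ with $C'/\log(1/\eta)\le\delta/2$. ∎

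### A.2. Exact Solutions

The next lemma uses the rubber-band construction of [16], which was applied to affine rigidity in [8].

**Lemma A.1.** *Let $B\subseteq[n]$. Suppose that every $i\notin B$ has $d+1$ directed paths to $B$ that share only the vertex $i$. Then almost surely $\dim\ker A\le(d+1)|B|$.*

*Proof.* Since the entries of $A$ are polynomials, it suffices to find one placement of the points for which the bound holds. Place $B$ in general position, and stop each path at its first vertex in $B$. Give the comparisons leaving each $i\notin B$ positive weights $\omega_e$ that sum to one. The corresponding random walk reaches $B$, so the equations
$$t_i=\sum_{e=(i,j)}\omega_et_j\qquad(i\notin B)$$
have a unique solution, which is rational in the weights.

Fix $i\notin B$, and let $j_0,\dots,j_d$ be the vertices following $i$ on its paths. Let the weights of the later edges of these paths tend to one. Then $t_{j_0},\dots,t_{j_d}$ tend to distinct points of $B$. Their affine determinant is therefore a nonzero rational function of the weights. Choose weights for which these determinants are nonzero for all $i\notin B$.

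Now let $Af=0$ with $f_i=0$ on $B$, and put $x_i=f_i(t_i)$. For $i\notin B$,
$$x_i=\sum_{e=(i,j)}\omega_ef_i(t_j)=\sum_{e=(i,j)}\omega_ex_j.$$
The maximum principle gives $x=0$. Each $f_i$ with $i\notin B$ then vanishes at $d+1$ affinely independent points, so $f=0$. ∎

### A.3. Random Tests

**Lemma A.2.** *Given $\varepsilon,C_1>0$, the following holds for every sufficiently small $\delta>0$, every $\eta>0$ and some $K=K(\varepsilon,C_1,\eta)$. Let $A$ be a fixed matrix with at most $C_1n$ rows, and let $\ell_1,\dots,\ell_n$ be independent random linear functionals on its domain. Assume that:*

- *all $\ell_k$ vanish on a fixed subspace $\mathcal K\subseteq\ker A$;*
- *$A^\top A$ has at most $\delta n$ eigenvalues in $[0,\eta^2]$ on $\mathcal K^\perp$;*
- *the bound $\sum_k|\ell_k(f)|\le C_1\sqrt n\|f\|$ holds in expectation for each $f$, and w.h.p. for all $f$ simultaneously.*

*Call $f$ admissible if the squares of the entries of $Af$ and of the numbers $\ell_k(f)$ sum to at most $n$ after at most $\delta n$ terms are discarded. Then w.h.p. every admissible $f$ satisfies*
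$$\sum_k\mathbb P\big(|\ell_k'(f)|>K\big)\le\varepsilon n,$$
*where the probability is over independent copies $\ell_k'$ of the $\ell_k$.*

*Proof.* For a set $D$ of at most $\delta n$ rows, let $A_D$ be $A$ without these rows. Let $\mathcal V_D\subseteq\mathcal K^\perp$ be spanned by the eigenvectors of $A_D^\top A_D$ with eigenvalue at most $\eta^2$. By interlacing, $\dim\mathcal V_D\le2\delta n$.

Consider the indicator vectors $(\mathbf 1\{|\ell_k(v)|>K/2\})_{k\le n}$ as $v$ ranges over all the spaces $\mathcal V_D$. There are at most $(C/\delta)^{\delta n}$ sets $D$. On each $\mathcal V_D$, the $2n$ hyperplanes $\ell_k(v)=\pm K/2$ produce at most $(C/\delta)^{2\delta n}$ sign patterns. So there are at most $\exp(Cn\delta\log(1/\delta))$ indicator vectors. Symmetrization, the maximal inequality for finitely many Rademacher sums, and the bounded differences inequality [17] give w.h.p.
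$$\sup_v\Big|\#\{k:|\ell_k(v)|>K/2\}-\sum_k\mathbb P(|\ell_k'(v)|>K/2)\Big|\le Cn\sqrt{\delta\log(1/\delta)}.\tag{A.2}$$
Here $C$ depends only on $C_1$.

Let $f$ be admissible, with discarded rows $D$. Decompose it orthogonally as $f=z+v+r$ with $z\in\mathcal K$ and $v\in\mathcal V_D$. Then $\|r\|\le\sqrt n/\eta$ and $\ell_k(v)=\ell_k(f)-\ell_k(r)$. By Markov's inequality,
$$\#\{k:|\ell_k(v)|>K/2\}\le\delta n+\frac{16n}{K^2}+\frac{4C_1n}{\eta K}.$$
Similarly, $\sum_k\mathbb P(|\ell_k'(r)|>K/2)\le2C_1n/(\eta K)$. Together with (A.2), this gives
$$\frac1n\sum_k\mathbb P(|\ell_k'(f)|>K)\le C\sqrt{\delta\log(1/\delta)}+\delta+\frac{16}{K^2}+\frac{6C_1}{\eta K}.$$
The right side is at most $\varepsilon$ for small $\delta$ and large $K$. ∎

### A.4. Proof of Lemma 3.6

In both cases we apply Lemma A.2 with a parameter $\varepsilon_1$ in place of $\varepsilon$, chosen small at the end. We take $\delta\le\varepsilon_1$. Throughout, $|D|\le\delta n$ and $F_D^*(f)\le n$.

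**Case (i).** Condition on $E_0$, $V$ and the translations. Let $A$ be the matrix of $E_0$, and let $\mathcal K$ consist of the elements of $\ker A$ that vanish on $V$. Since $V$ is almost rigid, $\mathcal K$ has codimension $o(n)$ in $\ker A$. Lemma 3.5, applied with $\delta/2$, therefore gives the eigenvalue hypothesis.

Put $\ell_i=L_{ij}$ if the sprinkling contains $(i,j)$ with $i,j\in V$, and $\ell_i=0$ otherwise. These functionals vanish on $\mathcal K$. We have $|L_{ij}(f)|\le\sqrt2(\|f_i\|+\|f_j\|)$, and the sprinkling is sparse w.h.p. So the last hypothesis follows from the Cauchy–Schwarz inequality. Lemma A.2 gives
$$\#\{(i,j)\in V^2:|L_{ij}(f)|>K\}\le\varepsilon_1n^2/\beta.$$

Call $i\in V$ good if $|L_{ij}(f)|>K$ for at most $|V|/4$ indices $j\in V$. All but $4\varepsilon_1n/(\alpha\beta)$ indices are good. If $i$ and $k$ are good, then $|(f_i-f_k)(t_j)|\le2K$ for at least $\alpha n/2$ indices $j$.

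By (A.1) and the uniform law of large numbers for slabs, there is a constant $s>0$ with the following property w.h.p. Every nonzero affine $g$ satisfies $|g(t_j)|\le s\|g\|$ for fewer than $\alpha n/2$ indices $j$. Hence $\|f_i-f_k\|\le2K/s$ for all good $i$ and $k$. This proves (W).

**Case (ii).** Let $\Gamma$ be the underlying graph, and fix an even integer $\lambda>\max\{2,(d+2)/h\}$. Partition the vertices into a constant number $\chi$ of classes, each with pairwise distances greater than $\lambda$.

*Step 1: deleting a class $Z$ leaves a $(d+1)$-connected graph.* Suppose that at most $d$ vertices separate $\Gamma-Z$, and let $H$ be a smallest resulting component. Let $m$ be the number of neighbors of $H$ in $Z$. Since $\Gamma$ is $(d+2)$-connected, $m\ge2$.

Each of these $m$ neighbors has at least $\lambda/2$ vertices of $H$ within distance $\lambda/2$, because $H$ is connected and touches another of them. These vertex sets are disjoint, so $|H|\ge m\lambda/2$. Expansion now gives $hm\lambda/2\le m+d$, which contradicts the choice of $\lambda$.

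By the fan form of Menger's theorem, Lemma A.1 applies to $\Gamma-Z$ with any $d+1$ vertices as $B$. So the matrix $A$ of $\Gamma-Z$ has nullity at most $(d+1)^2$. By Lemma 3.5, it satisfies the eigenvalue hypothesis of Lemma A.2 with $\mathcal K=\{0\}$.

*Step 2: the neighbors of most vertices agree with each other.* Fix $Z$ and $p,q\le\Delta$, and condition on the translations outside $Z$. For $v\in Z$ with $p$-th neighbor $i$ and $q$-th neighbor $k$, put
$$\ell_v(f)=\tfrac12(f_i-f_k)(t_v)=\tfrac12\big(L_{iv}(f)-L_{kv}(f)\big).$$
Set all other $\ell_v$ to zero. These functionals act on $(f_i)_{i\notin Z}$ and are independent, since the $t_v$ are. Bounded degrees give the last hypothesis of Lemma A.2, and the second formula shows that $(f_i)_{i\notin Z}$ is admissible.

By (A.1), $\mathbb P(|\ell_v'(f)|>K)\ge1/2$ whenever $\|f_i-f_k\|>K_1$, for a suitable constant $K_1$. Apply Lemma A.2 to all $\chi\Delta^2$ choices of $(Z,p,q)$. For all but $2\chi\Delta^2\varepsilon_1n$ vertices $v$, any two neighbors $i,k$ of $v$ then satisfy $\|f_i-f_k\|\le K_1$.

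*Step 3: most vertices agree with their neighbors.* For each $v$, fix $d+1$ neighbors $j_0,\dots,j_d$. Then
$$(f_v-f_{j_0})(t_{j_l})=L_{vj_l}(f)+(f_{j_l}-f_{j_0})(t_{j_l}),\qquad l=0,\dots,d.$$
The matrix with rows $(t_{j_l}^\top,1)$ is almost surely invertible. So w.h.p. its inverse is bounded by a constant depending on $\varepsilon_1$ for all but $\varepsilon_1n$ vertices $v$. This follows from Chebyshev's inequality, as each such matrix is independent of all but boundedly many others.

Also, $|L_e(f)|\le\varepsilon_1^{-1/2}$ for all but $2\varepsilon_1n$ comparisons. Thus there is a constant $K_2$ such that $\|f_i-f_j\|\le K_2$ on all but $C\varepsilon_1n$ edges, where $C$ does not depend on $\varepsilon_1$.

*Step 4: expansion.* Let $u_i$ be one coordinate of $f_i$, let $\mu$ be a median of the $u_i$, and put $n_s=\#\{i:u_i>\mu+sK_2\}$. For $s\ge1$, expansion and Step 3 give $n_{s-1}\ge(1+h)n_s-C\varepsilon_1n$. Hence
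$$n_s\le(1+h)^{-s}n+C\varepsilon_1n/h.$$
The same bound holds for the lower tail and for each coordinate. Taking $\varepsilon_1$ small and $s$ large proves (W), with $g$ the vector of medians. ∎

### A.5. Proof of Lemma 3.7

Put $K_0=64(d+1)K^2$. Let $f$ be any centered Gaussian vector with $\mathbb EF_D^*(f)\le n$. With probability at least $3/4$ we have $F_D^*(f)\le4n$. On that event, (W) applied to $f/2$ gives $\|f_i-f_j\|\le4K$ for all but $2\varepsilon n|V|$ pairs in $V^2$.

Call a pair heavy if $\mathbb E\|f_i-f_j\|^2>K_0$. For a heavy pair, some coordinate of $f_i-f_j$ has standard deviation above $8K$, so $\|f_i-f_j\|>4K$ with probability above $0.6$. With probability above $1/3$, this happens together with $F_D^*(f)\le4n$. Hence there are at most $6\varepsilon n|V|$ heavy pairs.

Let $\mathcal W$ be the compact convex set of weights $\omega\in[0,1]^{V\times V}$ with $\sum_{i,j}(1-\omega_{ij})\le6\varepsilon n|V|$. Giving the heavy pairs weight zero shows that
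$$\min_{\omega\in\mathcal W}\sum_{i,j}\omega_{ij}\,\mathbb E\|f_i-f_j\|^2\le K_0|V|^2.$$
The sum is bilinear in $\omega$ and in the covariance of $f$, which ranges over a convex set. By Sion's minimax theorem, one $\omega\in\mathcal W$ works for all these covariances. Rank-one covariances and homogeneity then give, for every deterministic $f$,
$$\sum_{i\in V}a_i\le K_0|V|F_D^*(f),\qquad\text{where }a_i=\sum_{j\in V}\omega_{ij}\|f_i-f_j\|^2.$$

Let $U=\{i\in V:\sum_j(1-\omega_{ij})\le|V|/4\}$, so that $|V\setminus U|\le24\varepsilon n$. For $i,k\in U$ we have $\sum_j\min(\omega_{ij},\omega_{kj})\ge|V|/2$. The triangle inequality through $f_j$ therefore gives
$$\|f_i-f_k\|^2\le4(a_i+a_k)/|V|.$$
Choose $k\in U$ with $a_k$ minimal, take $g=f_k$ and sum over $i\in U$. ∎

### A.6. Proofs of Theorem 3.2 and Corollary 3.4

Fix $\varepsilon'>0$, small in terms of $\varepsilon$, $\alpha$ and $d$. Assume that (W) holds with parameter $\varepsilon'/24$.

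*Passing to noisy data.* For a constant $\Lambda\ge1$, let $D$ consist of the comparisons leaving those poses $i$ with $\sum_{e=(i,j)}\|w_e\|^2>\Lambda\sigma^2$. There are at most $n/\Lambda$ such poses. Sparsity gives $|D|\le n\sqrt{C_0/\Lambda}$, which is at most $\delta n$ for large $\Lambda$.

The noisy and noiseless residuals differ by $w_e^\top\phi_i$, so $F_D^*(f)\le2\Lambda F(\phi,x)$. Also, for $g=(a,b)$,
$$\|\phi_i-R_i^*a\|^2+|x_i-a^\top t_i-b|^2\le3\|f_i-g\|^2.$$
Lemma 3.7 thus provides a constant $\gamma>0$ and a set $U$ with $|V\setminus U|\le\varepsilon'n$ such that, for all $(\phi,x)$,
$$\min_{a,b}\sum_{i\in U}\Big(\|\phi_i-R_i^*a\|^2+|x_i-a^\top t_i-b|^2\Big)\le\frac{F(\phi,x)}{2\gamma}.\tag{A.3}$$
We run the algorithm with this $\gamma$.

*The loop stops early.* Consider one deletion. The column space of $\Psi$ has dimension $d+1$, so it contains a unit vector $v$ with $\sum_{i\in U\cap T}R_i^{*\top}v_i=0$. Apply (A.3) to a minimizer in (2.3). This gives
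$$\sum_{i\in U\cap T}\|v_i\|^2=\min_a\sum_{i\in U\cap T}\|v_i-R_i^*a\|^2\le\frac{v^\top\Omega_Tv}{2\gamma}<\frac12.$$
Hence $\sum_{i\in T\setminus U}\|\Psi_i\|_{\mathrm F}^2>1/2$. Whatever happened earlier, the deleted index lies in $V\setminus U$ with probability at least $1/(2d+2)$.

This can occur at most $\varepsilon'n$ times. By Chernoff's bound, the loop ends within $\lceil4(d+1)\varepsilon'n\rceil$ deletions, except with probability $e^{-\varepsilon'n/4}$. We assume that it does, so that $|U\cap T|\ge\alpha n/2$.

*The eigenvectors are accurate.* Let $R_T^*$ stack the matrices $R_i^*$ for $i\in T$. Using the ground truth in (2.3) gives
$$\operatorname{Tr}(R_T^{*\top}\Omega_TR_T^*)\le(d+1)\sigma^2n.$$
The $(d+1)$-th eigenvalue of $\Omega_T$ is now at least $\gamma$. So the component of $R_T^*$ orthogonal to the columns of $\Phi$ has squared Frobenius norm at most $(d+1)\sigma^2n/\gamma$. Applying $1-\cos\theta\le\sin^2\theta$ to the principal angles, we find $P\in\mathrm O(d)$ with
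$$\|\Phi-R_T^*P\|_{\mathrm F}^2\le2(d+1)\sigma^2n/\gamma.\tag{A.4}$$

By the variational principle, also $\operatorname{Tr}(\Phi^\top\Omega_T\Phi)\le(d+1)\sigma^2n$. Applying (A.3) to the $d$ extended columns gives a matrix $P'$ and a vector $b$ with
$$\sum_{i\in U\cap T}\Big(\|\Phi_i-R_i^*P'\|_{\mathrm F}^2+\|X_i-P'^\top t_i-b\|^2\Big)\le C\sigma^2n.$$
Comparison with (A.4) yields $\|P'-P\|_{\mathrm F}\le C\sigma$. By Markov's inequality, there is a constant $K'$ such that
$$\|\Phi_i-R_i^*P\|_{\mathrm F}+\|X_i-P^\top t_i-b\|\le K'\sigma$$
for all but $\varepsilon'n$ indices in $U\cap T$.

*Rounding.* These indices form a majority of $T$. If $K'\sigma<1$, each of them has $\operatorname{sign}\det\Phi_i=\det P$. Hence $PO^\top\in\mathrm{SO}(d)$. For any matrix $Y$ and any $R\in\mathrm{SO}(d)$, the triangle inequality gives
$$\|\Pi_{\mathrm{SO}(d)}(Y)-R\|_{\mathrm F}\le2\|Y-R\|_{\mathrm F}.$$
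Theorem 3.2 follows, with $Q$ having rotation block $OP^\top$ and translation $O(b-X_{i_0})$.

For Corollary 3.4, apply (A.3) to each of the $r$ columns of $(Y_i,x_i^\top)_{i\le n}$. The corresponding values of $F$ sum to at most $(d+1)\sigma^2n$. So there are $P'\in\mathbb R^{d\times r}$ and $b\in\mathbb R^r$ with
$$Y_i=R_i^*P'+O(\sigma),\qquad x_i=P'^\top t_i+b+O(\sigma)$$
for all but $2\varepsilon'n$ indices in $V$. Since $Y_iY_i^\top=I_d$, we get $P'P'^\top=I_d+O(\sigma)$. Multiplying out gives the claim. ∎

### A.7. Proof of Theorem 3.1

**(a)** Let $E_0$ consist of the first $d+1$ comparisons of every pose. The $(d+2)$-th comparisons form an independent sprinkling with $\beta=\min(1,c-d-1)$. By Theorem 3.2, it remains to show that $[n]$ is almost rigid in $E_0$.

Fix a set $B_0$ of $\lceil n^{2/3}\rceil$ vertices and a vertex $i\notin B_0$. From each of the $d+1$ targets of $i$, follow first targets until $B_0$ is reached. As long as no vertex repeats, each step is uniform on $[n]$. A path therefore avoids $B_0$ for $n^{1/3}\log n$ steps without repetition with probability $o(1)$. Within this many steps, some vertex repeats with probability $O(n^{-1/3}\log^2n)$.

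So $i$ has $d+1$ paths to $B_0$ sharing only $i$, with probability $1-o(1)$. Let $B$ be $B_0$ together with the vertices for which this fails. Then $|B|=o(n)$ w.h.p., and Lemma A.1 applies.

**(b)** The first sum in (2.2) vanishes on a space of dimension at least $(d+1)n-|E|$. Its elements with $\phi=0$ form a space of dimension $k$, the number of connected components. The $\phi$-parts that vanish outside $T$ thus form a space of dimension at least
$$(d+1)n-|E|-k-d(n-|T|).$$
Since $\Omega_T\succeq\sigma^2I$, they are eigenvectors with eigenvalue $\sigma^2$.

W.h.p. $|E|=(c+o(1))n$. If $c\ge1$, then $k=o(n)$ w.h.p., because a random map has $O(\log n)$ components on average. If $c<1$, use $k\le n$. In both cases the dimension is at least $\beta n$ for small $\beta$. When $\sigma^2<\gamma$, the algorithm must therefore delete at least $\beta n$ poses.

**(c)** Let $z_i^*$ represent $R_i^{*\top}$, and put $f_i(y)=x_i+\phi_i\overline{z_i^*}(y-t_i)$ for $y\in\mathbb C$. We repeat the proof of (a) with $d=1$, making the following changes.

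- In Lemma 3.5, $p$ is an integer polynomial in $n$ complex variables. We integrate over unit discs, where $\int|y-z|^{-1/2}\le5$.
- In Lemma A.1, the placement lies on the real line. It still shows that the required minor is a nonzero polynomial.
- In (A.1) and in the uniform law of large numbers, discs replace slabs.
- Lemmas A.2 and 3.7 are used over $\mathbb R$, with $f_i\in\mathbb R^4$. Lemma A.2 is applied separately to the real and imaginary parts of the tests.
- In Section A.6, $P$ is a unit complex number, so no determinant test is needed.

These changes affect only the constants. ∎

### A.8. Proof of Theorem 3.3

*The threshold.* We first show that $\rho(c)=\lim n^{-1}\mathbb E\operatorname{rank}A$ exists. Deleting the comparisons at vertices of degree above $\Delta$ changes the expected rank by $O(n/\Delta)$, so it suffices to treat the truncated graph.

For this graph, $n^{-1}\mathbb E\operatorname{Tr}(A^\top A)^k$ is the expectation of a bounded function of a fixed-radius neighborhood of a vertex. That neighborhood converges in distribution to a Poisson branching tree. The expected eigenvalue distributions of $A^\top A$ are supported in a fixed interval, so they converge weakly. By Lemma 3.5, their masses on $(0,\eta^2]$ are uniformly small for small $\eta$ and large $n$. Hence their masses at zero converge as well.

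Changing one comparison changes the rank by at most one. So $(|E|-\operatorname{rank}A)/n$ converges in probability to $c-\rho(c)$, which is nondecreasing in $c$. Define
$$c_d=\sup\{c:\rho(c)=c\}.$$
Counting columns gives $c_d\le d+1$. For $c<1/2$ the graph is a forest apart from $o(n)$ edges. The rows of a forest are independent, as one sees by removing leaves. Thus $c_d\ge1/2$.

**(a)** Take $c_d<c'<c$, and split off a Poisson graph $E_0$ with parameter $c'$. The remainder contains an independent sprinkling with $\beta=1-e^{-(c-c')}$.

Reveal the comparisons of $E_0$ one at a time. Call a pair $(i,j)$ *implied* if $L_{ij}$ lies in the span of the rows revealed so far. The set of implied pairs only grows. W.h.p. a linear number of comparisons are already implied when revealed. Each comparison is a uniform pair, so Chernoff's bound shows that w.h.p. at least $2\theta n^2$ pairs are implied at the end, for a constant $\theta>0$.

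Then at least $\theta n$ poses $i$ have at least $\theta n$ implied partners $j$ each. Among any $\lceil2/\theta\rceil$ such poses, two share at least $d+1$ partners when $n$ is large. For such a pair $i,k$, every exact solution has $f_i=f_k$, since the points are in general position. So there is a linear-size set on which every exact solution for $E_0$ is constant.

This proves the existence of an almost rigid set of linear size, and Theorem 3.2(i) applies to it. To define $V$ from the listed comparisons, let $E_0$ be the first $\lfloor c'n\rfloor$ of them in their random order, and take a largest such set. This changes the split above by only $o(n)$ comparisons. The argument for $E_0$ is unaffected, and the remainder still contains a sprinkling w.h.p. after $\beta$ is slightly reduced.

**(b)** Take $c<c'<c_d$ and put $\beta=(c'-c)\alpha^2/4$. If some $T$ has $|T|\ge\alpha n$ and $\operatorname{flex}(T)<\beta n$, choose one as a function of the graph. Add an independent Poisson graph with parameter $c'-c$. W.h.p. at least $2\beta n$ of the new comparisons lie inside $T$, and together they raise the rank by at most $\operatorname{flex}(T)$. The enlarged graph then has $|E|-\operatorname{rank}A\ge\beta n$. Since $\rho(c')=c'$, this event has vanishing probability. ∎

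### A.9. Proof of Proposition 4.1

With probability bounded below, pose $1$ has exactly $\lfloor c\rfloor$ targets and is nobody's target. Condition on such a graph and on all other poses.

Define a map $H$ on the first pose that turns it by the angle $\theta=b'\varrho$, where $b'$ is a small constant. In cases (a) and (b), turn the pose about its own position. In case (c) there are at most $d-1$ targets. Turn the pose about a $(d-2)$-dimensional affine subspace that contains them and meets the unit ball. This leaves all noiseless translation comparisons unchanged.

In each case, the Gaussian laws of the relevant data under $G_1$ and $H(G_1)$ are at total variation distance $O(b')$. In (a) and (b), $H$ preserves the prior. In (c), it changes the prior by an amount that tends to zero with $b'$, because rigid motions act continuously on $L^1$. For small $b'$, the laws of $(G_1^*,\text{data})$ and $(H(G_1^*),\text{data})$ are therefore within total variation distance $1/2$.

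The two corresponding values of $R_1R_2^{*\top}$ are at least $\theta$ apart, so $\hat Z$ cannot be at distance less than $\theta/2$ from both. Hence $\hat Z$ is that close to the true value with conditional probability at most $3/4$. This proves (a), (b) and (c).

For the last statement we use the percolation argument of [18]. The densities of $S_e$, as its mean ranges over $\mathrm{SO}(d)$, have a common lower bound of mass $1-q$, where $q\to0$ as $\sigma_1\to\infty$. So each $S_e$ can be generated, with probability $1-q$, from a law that ignores the poses. Reveal which comparisons were generated in this way.

Among the other comparisons, the expected number of undirected paths of length $k$ from $1$ to $2$ is at most $(2\lceil c\rceil q)^k/n$. If $2\lceil c\rceil q<1$, then w.h.p. there is no such path. Right-multiplying all rotations in the component of $1$ by a common rotation then preserves the posterior. Hence $R_1^*R_2^{*\top}$ is conditionally Haar distributed. ∎
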